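# The Limits of Variance Reduction for Bregman Stochastic Proximal Point Algorithms on the High-Dimensional Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean geometry, proximal steps with variance reduction improve the rate for an average of $n$ nonsmooth convex functions from $1/\sqrt T$ to $\sqrt n/T$, and the gain starts after about one pass over the data. Traoré and Ochs left the nonsmooth Bregman case open. We settle it for the entropy on the simplex in $\mathbb R^d$, when $d$ exceeds an absolute constant and $d\ge T^{12}$. For $n\ge2$ convex components that are $\sigma$-Lipschitz relative to the entropy, the minimax error after $T$ proximal queries has order $\sigma\min\{1,\sqrt{\log d/T},\,n\log d/T\}$. In this range of dimensions, no method therefore beats the vanilla Bregman stochastic proximal point algorithm by more than a constant factor during the first $n\log d$ passes. The lower bound covers all randomized algorithms, with arbitrary kernels, stepsizes and control variates. We also determine, up to absolute constants, how an additional $\ell_1$-Lipschitz bound changes the rate. The same construction gives a lower bound of order $L\min\{1,\log d/T\}$ for components that are $L$-smooth relative to the entropy.

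## 1. Introduction

This paper studies the oracle complexity of the finite-sum problem

$$\operatorname*{minimize}_{x\in\Delta}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1.1}$$

where $\Delta$ is the probability simplex in $\mathbb R^d$ and each $f_i$ is convex, possibly nonsmooth, and accessed through proximal steps. A typical instance is empirical risk minimization over mixtures of $d$ predictors. The usual kernel here is the entropy, because its rates depend on $d$ only through $\log d$.

**Bregman stochastic proximal point algorithm.** This algorithm (BSPPA) takes a Bregman proximal step on one random component per iteration. Its $O(1/\sqrt T)$ rate for nonsmooth functions was proved by Davis, Drusvyatskiy and MacPhee [9] under relative Lipschitz continuity. Traoré and Ochs [17, Theorem 5.2] obtain it under a bound on the Bregman variance. They then add a control variate to the proximal step and prove $O(1/T)$ rates under relative smoothness and a gain condition on the kernel. They leave variance reduction for nonsmooth functions as future work.

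**Variance reduction without smoothness** is well understood in Euclidean geometry; see Point-SAGA [10] and its generalization [8]. Woodworth and Srebro [18] showed that the proximal oracle complexity of normalized Lipschitz sums is $\min\{\varepsilon^{-2},n+\sqrt n/\varepsilon\}$, up to a logarithm in the term $n$. One might expect the same answer for the entropy, up to powers of $\log d$.

**Non-Euclidean lower bounds.** The classical bounds [15, 13, 5] concern oracles that give local information, so they do not apply to proximal steps. Under relative smoothness, Dragomir et al. [11] proved that $1/T$ is optimal for gradient methods with an adversarial kernel. Aguirre and Ostrovskii [2] proved an $\Omega(L/T)$ bound for the entropy, for deterministic gradient methods and $d=\Omega(T^2)$. They conjectured that a factor $\log d$ is missing from it [2, Remark R1].

**Contributions.** Let $n\ge2$ and $d\ge\max\{d_0,T^{12}\}$, where $d_0$ is an absolute constant. Consider components that are $\sigma$-Lipschitz relative to the entropy and $G$-Lipschitz in $\ell_1$, with $G\in[\sigma,+\infty]$. We prove that the minimax error has order

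$$\sigma\min\Big\{1,\ \sqrt{\frac{\log d}{T}},\ \frac{\sqrt{n\kappa}\,\log d}{T}\Big\},\qquad \kappa:=\min\{G/\sigma,\,n\}.\tag{1.2}$$

The main part is the lower bound. Under relative Lipschitz continuity alone we have $\kappa=n$, and BSPPA is optimal up to $T=n^2\log d$. Thus the Euclidean rate fails by a polynomial factor in $n$, in a dimension polynomial in $n$. Even when $G=\sigma$, variance reduction needs order $\log d$ passes before it helps. The last term of (1.2) is attained by a SAGA-type algorithm. As a by-product, we prove the conjecture of [2] in dimension $d\ge\max\{d_0,(2T)^{12}\}$, including for randomized methods.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and let $\Delta^\circ$ be the set of points of $\Delta$ with positive entries. Products, quotients, roots, exponentials, minima $\wedge$ and maxima $\vee$ of vectors are taken entrywise. A scalar in such an expression stands for a constant vector. A bar denotes an average over components. For $f:\Delta\to\mathbb R$, the set $\partial f(x)$ consists of all $g\in\mathbb R^d$ with $f(y)\ge f(x)+\langle g,y-x\rangle$ for every $y\in\Delta$. It is invariant under adding constant vectors.

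### 2.2. Bregman distance

Throughout, $h(x)=\sum_jx_j\log x_j$, so that $D_h(y,x)=\sum_jy_j\log(y_j/x_j)$. Dropping one coordinate identifies $\Delta$ with a set with nonempty interior, as required in [17]. The function $D_h$ is jointly convex and lower semicontinuous on $\Delta\times\Delta$. For $y\in\Delta$ and $x\in\Delta^\circ$,

$$\tfrac14\|x-y\|_1^2\le\|\sqrt x-\sqrt y\|_2^2\le D_h(y,x)\le\sum_j\frac{(y_j-x_j)^2}{x_j}.\tag{2.1}$$

We use the following standard consequence of the three points identity [7].

**Lemma 2.1.** *Let $f:\Delta\to\mathbb R$ be convex and continuous, $p\in\Delta^\circ$, $e\in\mathbb R^d$ and $\alpha>0$. The function $f-\langle e,\cdot\rangle+\alpha^{-1}D_h(\cdot,p)$ has a unique minimizer $x$. It lies in $\Delta^\circ$ and is proportional to $p\exp(-\alpha(g-e))$ for some $g\in\partial f(x)$. For all $u\in\Delta$,*

$$f(x)-f(u)\le\langle e,x-u\rangle+\alpha^{-1}\big[D_h(u,p)-D_h(u,x)-D_h(x,p)\big].$$

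## 3. Problem setting

The first assumption below is always in force. The others are invoked as needed.

**Assumptions 3.1.**

- **(A.i)** $n\ge2$, and each $f_i:\Delta\to\mathbb R$ is convex and continuous.
- **(A.ii)** Each $f_i$ is $\sigma$-relatively Lipschitz: $f_i(x)-f_i(y)\le\sigma\sqrt{D_h(y,x)}$ for all $x\in\Delta^\circ$ and $y\in\Delta$.
- **(A.iii)** Each $f_i$ is $G$-Lipschitz for $\|\cdot\|_1$. The value $G=+\infty$ imposes no condition.
- **(A.iv)** Each $f_i$ is $L$-relatively smooth: it is differentiable on $\Delta^\circ$ and $D_{f_i}\le LD_h$.

Assumption (A.ii) is the condition of [9]. The hypothesis of [17, Theorem 5.2] instead bounds the Bregman length of a virtual explicit step. The next lemma connects the two.

**Lemma 3.2.** *Under (A.ii), $\max f_i-\min f_i\le4\sigma$. Suppose also that (A.iii) holds and $0<\alpha\le1/(2G)$. Let $x\in\Delta^\circ$ and $g\in\partial f_i(x)$, and let $z\in\Delta$ be proportional to $x\exp(-\alpha g)$. Then*

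$$D_h(x,z)\le\alpha^2\sigma^2/2.\tag{3.1}$$

**Definition 3.3.** A *query* is a pair $(i,\psi)$, where $i\in[n]$ and $\psi:\Delta\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The *answer* consists of the minimizer $x$ of $f_i+\psi$ of least Euclidean norm, the value $f_i(x)$, and the set $\partial f_i(x)$. A *$T$-query algorithm* makes at most $T$ adaptive, possibly randomized, queries and returns a point $\hat x\in\Delta$. Its *error* is $\mathsf E[F(\hat x)]-\min F$.

Taking for $\psi$ the indicator of a point gives the subgradient oracle. Taking $\psi=-\langle e,\cdot\rangle+\alpha^{-1}D_h(\cdot,p)$ gives the step of [17, Algorithm 4.1], with any control variate $e$ and any stepsize. The algorithm may also change the kernel at every query.

## 4. Limits of generic variance reduction

We now state the two main theorems. The constants $c,C,d_0>0$ are absolute, and all proofs are in Appendix A.

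**Theorem 4.1** (Nonsmooth components). *Let $n\ge2$, $T\ge1$, $\sigma>0$, $G\in[\sigma,+\infty]$ and $d\ge\max\{d_0,T^{12}\}$. Let $\mathcal R$ be the quantity (1.2).*

1. *Every $T$-query algorithm has error at least $c\mathcal R$ on some instance satisfying (A.i)–(A.iii).*
2. *Some $T$-query algorithm has error at most $C\mathcal R$ on all such instances. If $G\le n\sigma$, it needs only entropic proximal steps.*

**Corollary 4.2** (Optimality of BSPPA). *Let $d\ge\max\{d_0,T^{12}\}$ and $\log d\le T\le n^2\log d$. Set $\alpha_*=(2\sigma)^{-1}\sqrt{\log d/T}$. Every $T$-query algorithm has error at least $c\sigma\sqrt{\log d/T}$ on some instance that satisfies (A.i), (A.ii), and (3.1) for all $\alpha\le\alpha_*$.*

On these instances, [17, Theorem 5.2] with stepsize $\alpha_*$ and the uniform starting point bounds the error of BSPPA by $\frac94\sigma\sqrt{\log d/T}$. In this range, variance reduction can improve that guarantee by at most a constant factor.

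**Remark 4.3.** For large $n$, take $d=n^{25}$, $T=\lfloor n^2\log d\rfloor$ and $G=+\infty$. The minimax error has order $\sigma/n$, whereas the Euclidean rate $\sigma\sqrt n/T$ is below $\sigma n^{-3/2}$.

**Remark 4.4.** By Pinsker's inequality, (A.iii) with finite $G$ implies (A.ii) with $\sigma=\sqrt2G$. For components that are only assumed $G$-Lipschitz, the minimax error in the same range of $d$ therefore has order $G\min\{1,\sqrt{\log d/T},\sqrt n\log d/T\}$.

**Theorem 4.5** (Relatively smooth components). *Let $n\ge2$, $T\ge1$, $L>0$ and $d\ge\max\{d_0,T^{12}\}$. Consider queries in which $\psi$ is strictly convex on its domain, which includes indicators of points. Let the answers consist of $x$, $f_i(x)$ and, if $x\in\Delta^\circ$, the gradient of $f_i$ along $\Delta$. Then every $T$-query algorithm has error at least $cL\min\{1,\log d/T\}$ on some instance satisfying (A.i) and (A.iv).*

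**Remark 4.6.** Relative smoothness alone thus allows no dimension-free improvement on the order $1/T$ of [17, Corollaries 5.11 and 5.17]. We make no claim under the additional gain bounds and interiority assumption of those corollaries.

For $n=2$, a gradient of $F$ costs two queries. Hence the rate $L\log d/T$ of mirror descent [3] is optimal among randomized gradient methods when $T\ge\log d$ and $d\ge\max\{d_0,(2T)^{12}\}$. This is the logarithm conjectured in [2].

## 5. Algorithms attaining the lower bound

In this section, the indices $i_k$ are independent and uniform on $[n]$, and $x_0$ is the uniform vector. The results hold in every dimension $d\ge2$.

### 5.1. The vanilla algorithm

BSPPA iterates $x_{k+1}=\operatorname{argmin}_{x\in\Delta}\{f_{i_k}(x)+\alpha^{-1}D_h(x,x_k)\}$. The following bound is essentially known [9, 17].

**Proposition 5.1.** *Under (A.ii), with $\alpha=(2/\sigma)\sqrt{\log d/T}$, the average of $x_0,\dots,x_{T-1}$ has error at most $\sigma\sqrt{\log d/T}$.*

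### 5.2. A SAGA-type algorithm

Like Point-SAGA [10], the next algorithm keeps a table of dual vectors $y_i^k$. It updates the table in a metric given by a vector $\mu_k$, which dominates all proximal centers used so far.

**Algorithm 5.2.** Let $\alpha>0$, $\gamma=8\alpha nG$, $p_0=\mu_0=x_0$, and $w_i^0=0$ for $i\in[n]$. For $k=0,\dots,T-1$:

1. Set $y_i^k=w_i^k/\mu_k$ and $e_k=y_{i_k}^k-\bar y^k$. Let $q_k\in\Delta$ be proportional to $p_k\exp(-\alpha\bar y^k)$.
2. Compute $x_{k+1}=\operatorname{argmin}_{x\in\Delta}\{f_{i_k}(x)-\langle e_k,x\rangle+\alpha^{-1}D_h(x,p_k)\}$.
3. Let $w_{i_k}^{k+1}$ be the entrywise projection of $w_{i_k}^k-(x_{k+1}-q_k)/(4\alpha)$ onto $[-2G\mu_k,0]$. Keep the other $w_i$ unchanged.
4. Let $\lambda_k$ be the least $\lambda\ge1$ with $\|(\lambda x_{k+1})\wedge\mu_k\|_1=1$. Set $p_{k+1}=(\lambda_kx_{k+1})\wedge\mu_k$ and $\mu_{k+1}=(\lambda_kx_{k+1})\vee\mu_k$.

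Return $\hat x=\big(\sum_{k<T}q_k+\gamma\mu_T\big)/\big(T+\gamma\|\mu_T\|_1\big)$.

**Theorem 5.3.** *Suppose that $\max f_i-\min f_i\le\omega$ for all $i$, and that (A.iii) holds with $0<G\le n\omega$. With $\alpha=1/(9\sqrt{nG\omega})$, Algorithm 5.2 is well defined and, for all $u\in\Delta$,*

$$\mathsf E[F(\hat x)]-F(u)\le\frac{9\sqrt{nG\omega}\,\big(2D_h(u,x_0)+1\big)}{T}.$$

**Corollary 5.4** (No Lipschitz bound). *Suppose only that $\max f_i-\min f_i\le\omega$ for all $i$. Some algorithm using $T+n$ queries of Definition 3.3 has error at most $9n\omega(2\log d+1)/T$.*

**Remark 5.5.** Several ingredients have precedents. Sherman [16] weights a dual quadratic by the primal variable. The rescaling of the table is a form of the stabilization in [12]. The negative term produced by step 4 plays the same role as the one in [1]. The auxiliary table in the proof is the ghost iterate of [14].

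## 6. Conclusion

We determined, up to absolute constants, the proximal oracle complexity of relatively Lipschitz finite sums on the simplex for $d\ge\max\{d_0,T^{12}\}$. Variance reduction does give a $1/T$ rate without smoothness, but in the worst case it overtakes BSPPA only after order $\kappa\log d$ passes. The exponent $12$ was not optimized. The rates in lower dimension remain to be determined.

## Appendix A. Proofs

### A.1. Fundamental results

Both lower bounds come from one random family of instances. Hidden data are revealed in rounds, each lasting at least $\lfloor m/2\rfloor$ queries, where $m$ is the number of distinct components. Each component rewards mass on its own random set of coordinates, and all components share the cost of these rewards. Rewards and costs cancel in the average. What remains is a random vector $\zeta$, which stays hidden until all rounds are over.

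We use shifted maxima as in [15, 13], and the idea of [18] of answering proximal queries with truncated functions. The repeated halving below is the double-or-nothing martingale, the classical example showing that martingale transforms [6] are unbounded on $L^1$.

**Parameters.** Fix integers $m\ge2$ and $J,K\ge1$, and a real number $r$ with $1\le r\le\min\{m,J\}$. Set

$$\theta=\sqrt{r/m},\qquad p=\frac1{2r},\qquad p'=(1+\theta)p\le\frac1r,\qquad N=JK\lfloor m/2\rfloor,$$

$$\varepsilon=\frac{\theta}{12J},\qquad\delta=\frac{\varepsilon}{16N},\qquad\Lambda=\frac{12rJ6^K}{\delta},\qquad\rho=\frac\Lambda d.$$

A *round* is an integer $t=(b-1)K+\ell$, with *block* $b\in[J]$ and *depth* $\ell\in[K]$.

**Two laws.** Let $\xi=(u,v,\zeta,(\beta_{t,i})_{t\in[JK],i\in[m]})$. Under the law $\mathsf P$, all entries of $\xi$ are independent, and:

- $\mathsf P(u=b)=1/J^2$ for $b\in[J]$, and $\mathsf P(u=0)=1-1/J$;
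- $v\in[K+1]$, with $\mathsf P(v\ge\ell)=2^{1-\ell}$;
- $\zeta$ is uniform on $\{0,2\}$;
- each $\beta_{t,i}$ is Bernoulli$(p)$.

Under the law $\mathsf Q$, the variable $u$ is uniform on $[J]$, $v=K+1$ and $\zeta=0$. Given $u$, the bits are independent. They are Bernoulli$(p')$ in the rounds of block $u$ and Bernoulli$(p)$ elsewhere. Since $(p'-p)^2/(p(1-p))\le1/m$, the density $Z=d\mathsf Q/d\mathsf P$ satisfies

$$\mathsf E_{\mathsf P}[Z^2]\le J\cdot2^K\cdot2\cdot(1+1/m)^{mK}\le2J6^K.\tag{A.1}$$

**Rewards and cost.** For the round $t=(b-1)K+\ell$, let $A_t=\{u=b,\ v\ge\ell\}$ and $B_t=\{u=b,\ v=\ell\}$. Define

$$\pi_i(\beta)=\frac{r\beta_i}{1+r\bar\beta}\quad(\beta\in\{0,1\}^m),\qquad a_i=2\sum_t\mathbf 1_{B_t}\pi_i(\beta_t),\qquad\chi=\varepsilon\zeta+\bar a.$$

The events $B_t$ are disjoint and $\bar\pi\le1$. Hence $0\le a_i\le2r$ and $0\le\chi\le3$.

**States.** A *state* is either a pair $(t,R)$, with $t$ a round, $R\subset[m]$ and $1\le|R|\le m/2$, or a terminal symbol $\top$. We set $(t,R)\preceq(t',R')$ if $t<t'$, or if $t=t'$ and $R\subset R'$. The state $\top$ is the largest. Ranks are defined by

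$$\operatorname{rk}(t,R)=(t-1)\lfloor m/2\rfloor+|R|,\qquad\operatorname{rk}\top=N+1.$$

Let $\mathfrak G_\top=\sigma(\xi)$. Let $\mathfrak G_{(t,R)}$ be generated by $A_s$ for $s\le t$, by $B_s$ and $\beta_s$ for $s<t$, and by $\beta_{t,i}$ for $i\in R$. These $\sigma$-algebras increase with the state. For a function $w$ of $\xi$, write $w^I=\mathsf E_{\mathsf P}[w\mid\mathfrak G_I]$.

Let $\mathcal H_i$ consist of $\top$ and all states $(t,R)$ with $i\in R$. Any $I,S\in\mathcal H_i$ have a greatest lower bound $I\sqcap S\in\mathcal H_i$, and

$$\mathsf E_{\mathsf P}[w^I\mid\mathfrak G_S]=w^{I\sqcap S}.\tag{A.2}$$

For comparable states this is the tower property. Otherwise $I=(t,R)$, $S=(t,R')$ and $I\sqcap S=(t,R\cap R')$. Then (A.2) holds because the bits of round $t$ are independent of each other and of all other generators.

**Lemma A.1.** *For all $i\in[m]$ and $I\in\mathcal H_i$, we have $\mathsf E_{\mathsf Q}[\chi^I]\le\mathsf E_{\mathsf Q}[a_i^I]\le3/J$.*

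**Proof.** For $I=\top$ both expectations vanish. Let $I=(t,R)$, with $t$ in block $b$. Write $\mathsf E_R$ for the expectation over independent bits $\beta\in\{0,1\}^m$ with parameter $p'$ on $R$ and $p$ elsewhere. For any $l\in[m]$, we split $\mathsf E_{\mathsf Q}[a_l^I]$ according to the rounds $s$ in the definition of $a_l$.

*Rounds $s<t$* contribute $0$, since $B_s\in\mathfrak G_I$ and $\mathsf Q(B_s)=0$.

*Round $t$* contributes $J^{-1}\mathsf E_R[\pi_l]$, since $\mathsf P(B_t\mid\mathfrak G_I)=\frac12\mathbf 1_{A_t}$ and $\mathsf Q(A_t)=1/J$. This is at most $rp'/J\le1/J$.

*Rounds $s>t$* contribute $2\mathsf E_\varnothing[\pi_l]\,\mathsf E_{\mathsf Q}[Y]$, where $Y=\mathsf P(\bigcup_{s>t}B_s\mid\mathfrak G_I)$. This does not depend on $l$. We have $Y=0$ on $\{1\le u<b\}$ and $Y\le1$ on $\{u=b\}$. On $\{u>b\}$, we have $Y\le\mathsf P(u>b\mid u\notin[b])\le1/J$. Since $2\mathsf E_\varnothing[\pi_l]\le2rp=1$, the contribution is at most $2/J$.

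This proves the second inequality. Since $\zeta^I=1$, it also gives

$$\mathsf E_{\mathsf Q}[a_i^I-\chi^I]=J^{-1}\mathsf E_R[\pi_i-\bar\pi]-\varepsilon.$$

Choose $l\notin R$, and let $W$ be the sum of the bits other than $\beta_i$ and $\beta_l$. Then

$$\pi_i-\pi_l=\frac{r(\beta_i-\beta_l)}{1+r(1+W)/m}.$$

By independence and Jensen's inequality,

$$\mathsf E_R[\pi_i-\pi_l]\ge\frac{r(p'-p)}{1+r/m+rp'}\ge\frac\theta6.$$

By symmetry, $\mathsf E_R[\pi_i-\bar\pi]=(1-|R|/m)\,\mathsf E_R[\pi_i-\pi_l]\ge\theta/12=J\varepsilon$. ∎

**The hard functions.** Draw $\xi_1,\dots,\xi_d$ independently from $\mathsf P$, and identify a function $w$ of $\xi$ with the vector $(w(\xi_j))_{j\in[d]}$. For $x\in\mathbb R_+^d$, define

$$\varphi_{i,I}(x)=3-\langle3-\chi^I,x\wedge\rho\rangle-\min\Big\{\langle a_i^I,x\wedge\rho\rangle,\frac3J\Big\}-\delta\operatorname{rk}I,\qquad\varphi_i=\max_{I\in\mathcal H_i}\varphi_{i,I}.$$

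**Lemma A.2.** *Each $\varphi_i$ is convex, $5r$-Lipschitz for $\|\cdot\|_1$ on $\mathbb R_+^d$, and $11$-relatively Lipschitz on $\Delta$. For $x\in\Delta$ and $\eta\in[0,1]$,*

$$\varphi_i(x)\ge\langle\chi-(1-\eta)a_i,x\rangle-3\eta/J-\delta(N+1).\tag{A.3}$$

**Proof.** The vectors $3-\chi^I$ and $a_i^I$ are nonnegative and $x\mapsto x\wedge\rho$ is entrywise concave. So each $\varphi_{i,I}$ is convex. Its $\ell_1$-Lipschitz constant is at most $3+2r\le5r$.

Let $x,y\in\Delta$ and $H=\|\sqrt x-\sqrt y\|_2$. By (2.1), the first inner product changes by at most $6H$ between $x$ and $y$. The minimum equals $\min\{\nu(x),\sqrt{3/J}\}^2$, where $\nu(x)=\|\sqrt{a_i^I}\sqrt{x\wedge\rho}\|_2$. Since $|\nu(x)-\nu(y)|\le\sqrt{2r}H$, the minimum changes by at most $2\sqrt{3/J}\sqrt{2r}H\le5H$. Thus $|\varphi_i(x)-\varphi_i(y)|\le11H$, and (2.1) gives (A.ii).

For (A.3), take $I=\top$ and use $x\wedge\rho\le x$ and $\min\{s,s'\}\le(1-\eta)s+\eta s'$. ∎

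**Proposition A.3.** *There is an absolute constant $C_0$ with the following property. Let $U=mJK$, $d\ge C_0U^{11}36^K$ and $T\le N$. Run any $T$-query algorithm on $\varphi_1,\dots,\varphi_m$. With probability at least $1/4$, its output satisfies $\langle\zeta,\hat x\rangle\ge1$, and there is $x^\circ\in\Delta$ with $\varphi_i(x^\circ)\le5\delta$ for all $i$.*

**Proof.** By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $T$ queries.

We use Hoeffding's inequality in the following form: a sum of independent variables with ranges of lengths $l_j$ deviates from its mean by at least $s$ with probability at most $2\exp(-2s^2/\sum_jl_j^2)$. Set

$$\varpi=2\exp\Big(-\frac{d\delta^2}{18r^2\Lambda^2}\Big).$$

*Step 1: a good point.* Let $z_j=\min\{Z(\xi_j),\Lambda\}/d$, so that $z\le\rho$. Let $w$ be a function of $\xi$ with values in $[0,3r]$. By (A.1) and $(Z-\Lambda)_+\le Z^2/\Lambda$, the mean of $\langle w,z\rangle$ is within $\delta/2$ of $\mathsf E_{\mathsf Q}[w]$. By Hoeffding's inequality,

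$$|\langle w,z\rangle-\mathsf E_{\mathsf Q}[w]|\le\delta\tag{A.4}$$

except with probability at most $\varpi$.

Suppose that (A.4) holds for the constant $3r$ and for all $\chi^I$ and $a_i^I$. Then $|\|z\|_1-1|\le\delta/(3r)$, and Lemma A.1 gives $\varphi_i(z)\le3\delta$. By the Lipschitz bound, the point $x^\circ=z/\|z\|_1$ satisfies $\varphi_i(x^\circ)\le5\delta$.

*Step 2: a simulated run.* Start from $S_0=(1,\varnothing)$, of rank $0$. Suppose that $S_{k-1}=(t,R)$ and that the $k$-th query is $(i,\psi)$. Set

$$S_k=\begin{cases}(t,R\cup\{i\})&\text{if }|R\cup\{i\}|\le m/2,\\(t+1,\{i\})&\text{otherwise.}\end{cases}$$

The rank grows by at most one per query. Since $T\le N$, every $S_k$ with $1\le k\le T$ is a state other than $\top$. Moreover $S_k\in\mathcal H_i$. We answer the query as if the component were

$$\varphi_i^{[S_k]}=\max\{\varphi_{i,I}:I\in\mathcal H_i,\ I\preceq S_k\},$$

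and call the returned point $x_k$.

The simulated run does not depend on $\zeta_1,\dots,\zeta_d$. By the symmetry $\zeta\mapsto2-\zeta$, its output satisfies $\langle\zeta,\hat x\rangle\ge1$ with probability at least $1/2$.

*Step 3: the simulation is correct.* Fix a state $S$. By induction on $k$, the event $\{S_k=S\}$ is measurable for the product $\sigma$-algebra $\mathfrak G_S^{\otimes d}$. On this event, so are the first $k$ queries and answers. Indeed, the first $k-1$ answers determine the $k$-th query and $S_k$, and all these answers use only states below $S$.

Condition on $\mathfrak G_S^{\otimes d}$ and work on $\{S_k=S\}$. The $\xi_j$ remain independent, the queried index $i$ and the point $x_k$ are fixed, and $\|x_k\wedge\rho\|_2^2\le\rho$. By (A.2) and Hoeffding's inequality, for each $I\in\mathcal H_i$ and $w\in\{\chi,a_i\}$,

$$|\langle w^I-w^{I\sqcap S},x_k\wedge\rho\rangle|<\delta/2\tag{A.5}$$

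except with probability at most $\varpi$.

Suppose that all inequalities (A.5) hold. If $I\not\preceq S$, then $\operatorname{rk}(I\sqcap S)\le\operatorname{rk}I-1$, and therefore $\varphi_{i,I}(x_k)<\varphi_{i,I\sqcap S}(x_k)$. By continuity, $\varphi_i=\varphi_i^{[S]}$ near $x_k$. The two convex functions thus have the same value and subdifferential at $x_k$.

Since $\varphi_i\ge\varphi_i^{[S]}$ everywhere, $x_k$ minimizes $\varphi_i+\psi$, and every minimizer of $\varphi_i+\psi$ also minimizes $\varphi_i^{[S]}+\psi$. Hence $x_k$ is the least-norm minimizer for both. If (A.5) holds at every step, the simulated and true runs coincide.

*Step 4: union bound.* There are at most $JK2^m\le U2^U$ states. We have therefore required at most $(2T+m+2)U2^U\le4U^22^U$ inequalities of the forms (A.4) and (A.5). Next,

$$\frac r\delta=192NJ\sqrt{rm}\le192U^2,\qquad\frac{r\Lambda}\delta=12J6^K\Big(\frac r\delta\Big)^2\le12\cdot192^2\,U^56^K.$$

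So $\varpi\le2\exp(-c_1C_0U)$ for an absolute constant $c_1>0$. For $C_0$ large, the total failure probability is at most $1/4$. Subtracting it from the probability $1/2$ of Step 2 proves the claim. ∎

### A.2. Technical lemmas

**Lemma A.4.** *Let $f$ be convex and $G$-Lipschitz for $\|\cdot\|_1$ on $\Delta$, let $x\in\Delta^\circ$, and let $g\in\partial f(x)$ be shifted so that $\max_jg_j=0$. Then $g\in[-2G,0]^d$ and $-\langle g,x\rangle\le\max f-\min f$.*

**Proof.** Moving a small mass $t$ from coordinate $j'$ to coordinate $j$ gives $t(g_j-g_{j'})\le2Gt$. For the second claim, apply the subgradient inequality at a vertex $j$ with $g_j=0$. ∎

**Proof of Lemma 3.2.** Let $x\in\Delta^\circ$, $y\in\Delta$ and $x_t=(1-t)x+ty$. For $0<t\le1/2$, (2.1) gives

$$D_h(x_{2t},x_t)\le t^2\Big(\frac1t+\frac1{1-t}\Big)\le2t.$$

Summing (A.ii) over $t=2^{-k}$, $k\ge1$, yields $f_i(x)-f_i(y)\le\sigma\sum_{k\ge0}2^{-k/2}\le4\sigma$. Continuity extends this to all $x\in\Delta$.

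Now shift $g$ so that $\langle g,x\rangle=0$, and let $V=\sum_jx_jg_j^2$. For $y=x+txg$ and $t\downarrow0$,

$$tV\le f_i(y)-f_i(x)\le\sigma\sqrt{D_h(x,y)}=\sigma t\sqrt{V/2}+o(t).$$

Hence $V\le\sigma^2/2$. By Lemma A.4, $|\alpha g_j|\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain $D_h(x,z)=\log\sum_jx_je^{-\alpha g_j}\le\alpha^2V$. ∎

**Lemma A.5.** *Let $0<\mu_0\le\mu_1\le\cdots$ and $b_0,b_1,\dots$ be vectors, and set $\|b\|_k^2=\sum_jb_j^2/\mu_{k,j}$. Let $w^0=0$, and let $w^{k+1}$ be the entrywise projection of $w^k-b_k/(4\alpha)$ onto $[-2G\mu_k,0]$. Then, for all $g\in[-2G,0]^d$,*

$$\sum_{k<T}\langle b_k,w^k/\mu_k-g\rangle\le-4\alpha G\langle g,\mu_T\rangle+\frac1{8\alpha}\sum_{k<T}\|b_k\|_k^2.$$

**Proof.** The projection is nonexpansive in each entry and fixes $\mu_kg$. Therefore

$$\langle b_k,w^k/\mu_k-g\rangle\le2\alpha\big(\|w^k-\mu_kg\|_k^2-\|w^{k+1}-\mu_kg\|_k^2\big)+\frac{\|b_k\|_k^2}{8\alpha}.$$

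Expanding the squares and using $\mu_{k+1}\ge\mu_k$ gives

$$\|w^{k+1}-\mu_{k+1}g\|_{k+1}^2\le\|w^{k+1}-\mu_kg\|_k^2+\langle g^2,\mu_{k+1}-\mu_k\rangle.$$

The differences of squared norms thus sum to at most $\langle g^2,\mu_T\rangle$. Finally, $g^2\le-2Gg$. ∎

### A.3. Proofs of Section 4

In both lower bounds we take $K=\lfloor(\log d)/96\rfloor$ and choose $m,J$ with $U=mJK\le6TK$. Since $36<e^4$, there is an absolute constant $C_1$ with

$$C_0U^{11}36^K\le C_1T^{11}e^{4K}\le C_1d^{11/12+1/24}.$$

For $d_0$ large, the dimension condition of Proposition A.3 holds and $K\ge(\log d)/192$.

To pass from $m\le n$ functions to $n$ components, repeat each function $\lfloor n/m\rfloor$ times and set the remaining components to zero. This multiplies the average by a factor in $[1/2,1]$. Each query to the new instance can be answered with at most one query to the old one. Finally, a lower bound in expectation over $\xi_1,\dots,\xi_d$ holds for at least one realization.

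**Proof of Theorem 4.1.** For the lower bound, let $\tau=3T/K$ and choose

$$m=\min\{n,\max\{2,\lceil\tau\rceil\}\},\qquad J=\lceil\tau/m\rceil,\qquad r=\min\{\kappa,J\}.$$

If $J=1$, then $r=1$. If $J>1$, then $m=n<\tau$. In both cases $r\le m$ and $\tau\le mJ\le2\max\{1,\tau\}$. Hence $N\ge mJK/3\ge T$ and $U\le6TK$.

Averaging (A.3) with $\eta=0$ gives $\bar\varphi(x)\ge\varepsilon\langle\zeta,x\rangle-\delta(N+1)$. On the event of Proposition A.3,

$$\bar\varphi(\hat x)-\min_\Delta\bar\varphi\ge\varepsilon-\delta(N+6)\ge\varepsilon/2.$$

The expected error is therefore at least $\varepsilon/8$. By Lemma A.2, the functions $\sigma\varphi_i/11$ satisfy (A.ii) and (A.iii). After passing to $n$ components, the error is at least $\sigma\varepsilon/176$.

It remains to bound $\varepsilon$. If $r=J$, then

$$\varepsilon=\frac1{12\sqrt{mJ}}\ge\frac1{12\sqrt{2\max\{1,\tau\}}}.$$

Otherwise $r=\kappa<J$ and $m=n$, so that $\varepsilon=\sqrt{n\kappa}/(12nJ)\ge\sqrt{n\kappa}/(24\tau)$. Since $\tau\le576T/\log d$, part 1 follows.

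For part 2, use the best of three algorithms. By Lemma 3.2, any point has error at most $\omega=4\sigma$. Proposition 5.1 gives the second term of (1.2). The third term follows from Theorem 5.3 when $G\le n\sigma$. When $G>n\sigma$ and $T\ge2n$, it follows from Corollary 5.4 with $T-n$ in place of $T$. When $G>n\sigma$ and $T<2n$, the bound $4\sigma$ already implies it. ∎

**Proof of Corollary 4.2.** Apply Theorem 4.1 with $G=\sigma\sqrt{T/\log d}\in[\sigma,n\sigma]$. Then $\sqrt{n\kappa}\ge\kappa=\sqrt{T/\log d}$, so $\mathcal R=\sigma\sqrt{\log d/T}$. Lemma 3.2 gives (3.1), because $\alpha_*=1/(2G)$. ∎

**Proof of Theorem 4.5.** Take $m=2$, $r=1$ and $J=\lceil T/K\rceil$. Then $N\ge T$ and $U\le6TK$. Set $\eta=\theta/288$ and $L_0=6/\eta$, which are absolute constants. As in [2], we smooth with the right Bregman–Moreau envelope [4]:

$$\tilde\varphi_i(x)=\min_{z\in\Delta}\{\varphi_i(z)+L_0D_h(x,z)\}\le\varphi_i(x).$$

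*Smoothness.* This function is finite, convex and lower semicontinuous on a polytope, hence continuous. Let $x\in\Delta^\circ$ and let $z$ attain the minimum, so that $z\in\Delta^\circ$. For all $y\in\Delta$,

$$\tilde\varphi_i(y)\le\varphi_i(z)+L_0D_h(y,z)=\tilde\varphi_i(x)+L_0\langle\log(x/z),y-x\rangle+L_0D_h(y,x).$$

Together with convexity, this shows that $\tilde\varphi_i$ has gradient $L_0\log(x/z)$ along $\Delta$ and is $L_0$-relatively smooth.

*Queries.* To answer a query $(i,\psi)$ for $\tilde\varphi_i$, query $\varphi_i$ with

$$\tilde\psi(z)=\min_{x\in\Delta}\{\psi(x)+L_0D_h(x,z)\},$$

which is proper, convex and lower semicontinuous. Let $z$ be the answer, and let $x$ attain the minimum defining $\tilde\psi(z)$. Then $(x,z)$ jointly minimizes $\varphi_i(z)+L_0D_h(x,z)+\psi(x)$. So $x$ is the unique minimizer of $\tilde\varphi_i+\psi$. Its value and gradient are determined by $x$, $z$ and $\varphi_i(z)$. Proposition A.3 therefore applies.

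*Error.* Let $g_i=\chi-(1-\eta)a_i\in[-2,3]^d$. Write $D_h(x,z)=\sum_j(x_j\log(x_j/z_j)-x_j+z_j)$ and minimize over all $z\ge0$. This gives

$$\langle g_i,z\rangle+L_0D_h(x,z)\ge L_0\langle\log(1+g_i/L_0),x\rangle\ge\langle g_i-g_i^2/L_0,x\rangle.$$

Since $g_i^2\le3(\varepsilon\zeta+\bar a+a_i)$, the average of $g_i-g_i^2/L_0$ over $i$ is at least

$$\varepsilon\zeta+\eta\bar a-\tfrac\eta2(\varepsilon\zeta+2\bar a)=(1-\tfrac\eta2)\varepsilon\zeta.$$

By (A.3) and $3\eta/J=\varepsilon/8$, the error on the event of Proposition A.3 is at least

$$(1-\eta/2)\varepsilon-\varepsilon/8-\delta(N+6)\ge\varepsilon/4.$$

Multiply the functions by $L/L_0$ and pass to $n$ components. The result follows from $\varepsilon=1/(12\sqrt2J)$ and $1/J\ge\frac12\min\{1,K/T\}$. ∎

### A.4. Proofs of Section 5

**Proof of Proposition 5.1.** By (A.ii) and Young's inequality,

$$f_{i_k}(x_k)-f_{i_k}(x_{k+1})\le\alpha^{-1}D_h(x_{k+1},x_k)+\alpha\sigma^2/4.$$

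Add the inequality of Lemma 2.1 with $e=0$, take expectations and sum over $k$. By convexity and $D_h(u,x_0)\le\log d$, the error is at most $\log d/(\alpha T)+\alpha\sigma^2/4$. ∎

**Proof of Theorem 5.3.** Let $\mathsf E_k$ be the expectation given $i_0,\dots,i_{k-1}$. Let $x_{k+1}^i$ be the point that step 2 would return if $i_k=i$. Set

$$s_k^i=x_{k+1}^i-q_k,\qquad s_k=s_k^{i_k},\qquad M_k=\|\mu_k\|_1.$$

*Step 1: the algorithm is well defined.* Assume inductively that $p_k\in\Delta^\circ$, $p_k\le\mu_k$ and $y_i^k\in[-2G,0]^d$. By Lemmas 2.1 and A.4, the entries of $\log(x_{k+1}^i/p_k)$ lie in an interval of length $6\alpha G\le2/3<\log2$. This interval contains $0$, since both vectors lie in $\Delta$. The same argument applies to $q_k$, so

$$p_k/2\le x_{k+1}^i\le2p_k,\qquad q_k\le2p_k.\tag{A.6}$$

The continuous function $\lambda\mapsto\|(\lambda x_{k+1})\wedge\mu_k\|_1$ is at most $1$ at $\lambda=1$ and at least $\|p_k\|_1=1$ at $\lambda=2$. Thus $\lambda_k\in[1,2]$ exists. Since $\mu_{k+1}\ge\mu_k$, the induction hypothesis holds at $k+1$.

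*Step 2: one iteration.* The definition of $q_k$ gives

$$D_h(x_{k+1},p_k)=D_h(x_{k+1},q_k)+D_h(q_k,p_k)-\alpha\langle\bar y^k,s_k\rangle.$$

By (A.6), the segment from $q_k$ to $x_{k+1}$ lies below $2\mu_k$. Taylor's formula then gives $D_h(x_{k+1},q_k)\ge\|s_k\|_k^2/4$. Substituting in Lemma 2.1,

$$f_{i_k}(x_{k+1})-f_{i_k}(u)\le\langle e_k,q_k-u\rangle+\langle y_{i_k}^k,s_k\rangle-\frac{\|s_k\|_k^2}{4\alpha}+\frac{D_h(u,p_k)-D_h(u,x_{k+1})}\alpha.\tag{A.7}$$

The first term on the right has zero conditional mean.

*Step 3: the Bregman terms.* By construction,

$$p_{k+1}\mu_{k+1}=\lambda_kx_{k+1}\mu_k,\qquad p_{k+1}+\mu_{k+1}=\lambda_kx_{k+1}+\mu_k.$$

The second identity gives $M_{k+1}-M_k=\lambda_k-1\le2\log\lambda_k$. Let $\Psi_k=\sum_ju_j\log\big(u_j^2/(p_{k,j}\mu_{k,j})\big)$. The first identity gives

$$D_h(u,p_k)-D_h(u,x_{k+1})=\Psi_k-\Psi_{k+1}-\log\lambda_k.$$

Moreover $\Psi_0=2D_h(u,x_0)$ and $\Psi_T=D_h(u,p_T)+D_h(u,\mu_T/M_T)-\log M_T\ge-\log M_T$. Hence

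$$\sum_{k<T}\big[D_h(u,p_k)-D_h(u,x_{k+1})\big]\le2D_h(u,x_0)+\log M_T-\frac{M_T-1}2.\tag{A.8}$$

*Step 4: the table.* Since $\hat x\in\Delta^\circ$, we can choose $g_i\in\partial f_i(\hat x)$, shifted as in Lemma A.4. Define

$$X=\frac1n\sum_{k<T}\sum_{i=1}^n\langle g_i,s_k^i\rangle-\gamma\langle\bar g,\mu_T\rangle.$$

Lemma A.5 holds pathwise, so it applies to the random vector $g_i$. For each $i$ we apply it twice, with inputs

$$b_k^i=\mathbf 1_{\{i_k=i\}}s_k^i\qquad\text{and}\qquad\tilde b_k^i=\big(\tfrac1n-\mathbf 1_{\{i_k=i\}}\big)s_k^i.$$

The first input generates the table $w_i^k$ of the algorithm. The second generates an auxiliary table $\tilde w_i^k$, which depends only on $i_0,\dots,i_{k-1}$. We have

$$\mathsf E_k\langle\tilde b_k^i,\tilde w_i^k/\mu_k\rangle=0,\qquad\mathsf E_k\sum_i\|\tilde b_k^i\|_k^2\le\mathsf E_k\|s_k\|_k^2,\qquad b_k^i+\tilde b_k^i=s_k^i/n.$$

Adding the $2n$ inequalities and taking expectations gives

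$$\mathsf E\sum_{k<T}\Big[\langle y_{i_k}^k,s_k\rangle-\frac{\|s_k\|_k^2}{4\alpha}\Big]\le\mathsf E[X].\tag{A.9}$$

*Step 5: the output.* By definition, $\sum_{k<T}q_k-T\hat x=\gamma(M_T\hat x-\mu_T)$. The subgradient inequalities at $\hat x$ and Lemma A.4 give

$$\frac1n\sum_{k<T}\sum_{i=1}^nf_i(x_{k+1}^i)\ge TF(\hat x)+X+\gamma M_T\langle\bar g,\hat x\rangle\ge TF(\hat x)+X-\gamma\omega M_T.$$

The left side has the same expectation as $\sum_{k<T}f_{i_k}(x_{k+1})$. Combining this with (A.7)–(A.9), and using $\alpha\gamma\omega=8/81\le1/4$, we obtain

$$T\,\mathsf E[F(\hat x)-F(u)]\le\frac1\alpha\,\mathsf E\Big[2D_h(u,x_0)+\log M_T-\frac{M_T}4+\frac12\Big].$$

Since $\log M-M/4+1/2\le\log4-1/2<1$ for all $M>0$, the theorem follows. ∎

**Proof of Corollary 5.4.** Set $G'=n\omega$ and

$$f_i^\flat(x)=\min_{y\in\Delta}\{f_i(y)+G'\|x-y\|_1\}.$$

This function is convex and $G'$-Lipschitz, and $\min f_i\le f_i^\flat\le f_i$. To minimize $f_i^\flat+\psi$, query $f_i$ with $y\mapsto\min_{x\in\Delta}\{\psi(x)+G'\|x-y\|_1\}$, and recover $x$ from the returned point $y$. We can therefore run Algorithm 5.2 on the $f_i^\flat$ with $T$ queries. Writing $F^\flat$ for their average, Theorem 5.3 gives

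$$\mathsf E[F^\flat(\hat x)]\le\min F+9n\omega(2\log d+1)/T.$$

With $n$ more queries, obtain points $y_i$ attaining the minima that define $f_i^\flat(\hat x)$. Let $z=\hat x\vee y_1\vee\dots\vee y_n$ and $t=\|z\|_1-1$. Then $0\le t\le\frac12\sum_i\|y_i-\hat x\|_1$.

Return $z/(1+t)$. For each $i$, this point equals $(y_i+ty_i')/(1+t)$ for some $y_i'\in\Delta$. By convexity, $f_i(z/(1+t))\le f_i(y_i)+\omega t$. Averaging over $i$ gives $F(z/(1+t))\le F^\flat(\hat x)$. ∎
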